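# Zero Jitter Margin of Delay-Independent Dynamics for Distributed Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based algorithms for distributed constrained optimization converge under all constant communication delays. This paper determines when such robustness can be extended to delays that vary in time. We consider $N$ agents running linear time-invariant primal-dual dynamics of any order on any graph. First, we prove that if the algorithm converges for all constant delays and its messages contain fewer than $N-1$ vectors, then an arbitrarily small and slow sinusoidal variation of one delay makes it diverge exponentially on some planar problem. The cause is a parametric resonance between the primal and dual variables. Then, we show that the threshold is exact: $N-1$ vectors per message suffice for convergence under all bounded time-varying delays. Finally, we apply the results to the scattering-based algorithm of Li, Yamashita, Hatanaka and Chesi. For $N\ge4$ it can be destabilized through any link, whatever its gains.

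## I. Introduction

Continuous-time algorithms for distributed optimization can be viewed as feedback systems [1], so control techniques can be used to protect them against delays. The scattering transformation [2] turns a delayed channel into a passive one. It was brought into distributed optimization by Hatanaka et al. [3]. Li et al. [4] combined it with smooth multiplier dynamics and the phase lead compensation of [5]. Their algorithm solves constrained convex problems under arbitrary unknown constant delays, with two vectors per message.

Real delays fluctuate. In teleoperation, the standard remedy is to attenuate the wave variables [6]. This shifts the steady state, which in optimization is the quantity to be computed. Time-varying delays are handled in [7] under delay-dependent conditions, and in [8] with delay-free parameters but an inexact limit. On the negative side, a particular primal-dual iteration is known to fail when multipliers are shared asynchronously [9], [10]. Stability for each frozen delay does not in general imply stability under varying delays [11], and small transmission delays can destroy periodic synchronization [12]. These results do not tell whether an exact algorithm that tolerates every constant delay can be designed to tolerate at least a little jitter.

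We answer this question for a whole class of algorithms, in the spirit of the impossibility results for operator splitting in [13], [14]. Malitsky and Tam [14] showed that a frugal resolvent splitting must store $N-1$ vectors in total, which is about one per agent. We find that delay independence together with any tolerance to jitter requires $N-1$ vectors in a single message across every cut of the network.

The argument has three parts. First, we show that nearly parallel constraints create a slow primal-dual oscillation in every linear algorithm, and we compute the rate at which jitter pumps it. Then, we prove that a delay-independent algorithm cannot avoid this pumping with fewer than $N-1$ vectors per message. Last, we give a matching algorithm. Parametric resonance itself is classical [15], and bounding the effect of jitter by the derivative of the delayed signal follows [16].

## II. Preliminaries

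*Notations:* $\mathbf 1$ is the all-ones vector, $\mathbf 1_S$ is the indicator vector of a set $S$, and $\Pi:=\mathbf 1\mathbf 1^T/N$. We write $\mathrm{col}(\cdot)$ for stacking, $z^{(l)}$ for the $l$th coordinate of $z$, and $A_{SS}$ for a principal submatrix. The imaginary unit is $\mathrm i$, and $\mathbb C_+$ is the open right half-plane.

For a proper closed convex function $F$, the point $x=\mathrm{prox}_F(u)$ is the unique solution of $u-x\in\partial F(x)$. Both $\mathrm{prox}_F$ and $2\,\mathrm{prox}_F-I$ are nonexpansive.

The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, communicate over an undirected graph. Each edge gives two *links* $(i,j)$ and $(j,i)$, and $\mathcal E$ is the set of links. The link $(i,j)$ *enters* $S\subset\mathcal N$ if $i\notin S$ and $j\in S$. A vector of delays $T=(T_e)$ is identified with the diagonal matrix that multiplies the signals on link $e$ by $T_e$. We write $\partial_e:=\partial/\partial T_e$, and $I_e$ for the projection onto the signals on link $e$.

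Two standard facts will be needed. By Harnack's inequality, if $\psi$ is holomorphic with positive real part on $\mathbb C_+$, then $\sigma\,\mathrm{Re}\,\psi(\sigma)$ is nondecreasing in $\sigma>0$. An isolated, algebraically simple eigenvalue of a bounded operator persists under perturbations that are small in norm, and it varies continuously together with its eigenprojection [17, Ch. IV].

## III. Parametric Resonance in Distributed Constrained Optimization

As in [4], the problem is

$$\min_{z\in\mathbb R^n}\ \sum_{i\in\mathcal N}f_i(z)\quad\text{s.t.}\quad g_i(z)\le0,\ \ h_i(z)=0,\ \ i\in\mathcal N.\tag{1}$$

Any of the constraints may be absent.

**Assumption 1.** The $f_i$ and $g_i$ are convex and twice differentiable, the $h_i$ are affine and nonconstant, Slater's condition holds, and an optimal solution exists.

**Assumption 2.** The graph is connected.

We call (1) a *quadratic problem* (QP) if, in addition, each $f_i$ is a polynomial of degree at most two and there are no inequality constraints.

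### A. Linear Algorithms

On link $e$, the message $m_e$ consists of $k_e\ge0$ vectors in $\mathbb R^n$. The received signal is $u_e(t)=m_e(t-T_e(t))$. Let $m^i$ and $u^i$ collect the signals sent and received by agent $i$. An algorithm is *linear* if on QPs it has the form

$$\begin{aligned}
&\mathrm{col}(\dot w_i,\,m^i,\,x_i,\,\hat x_i)=(G_i\otimes I_n)\,\mathrm{col}(w_i,\,u^i,\,y_i),\\
&y_i=\nabla f_i(\hat x_i)+\mu_i\nabla h_i,\qquad \kappa_i(s)\,\mu_i=h_i(x_i).
\end{aligned}\tag{2}$$

Here $w_i$ is a state of any order, $x_i,\hat x_i\in\mathbb R^n$ are estimates of the solution, and the multiplier $\mu_i$ is omitted when $h_i$ is absent. Either $\kappa_i\equiv0$, or $1/\kappa_i$ is a minimally realized proper filter with a pole at the origin and no pole or zero in $\mathbb C_+$. The real coefficients in $G_i$ and $\kappa_i$ may depend on the agent and on the whole graph, but not on $n$, the problem, or the delays.

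The choice $\kappa_i=s$ gives the usual multiplier dynamics, and $\kappa_i\equiv0$ gives projections and proximal steps. Proportional-integral consensus, augmented Lagrangians, phase lead compensators and wave filters all fit (2). The treatment of inequality constraints is not restricted.

Two instances of (2) with $n=1$ play a special role:

- the *free system* (F), with $f_i(z)=c_iz$ and no constraints;
- the *constrained system* (C), with $f_i=0$ and $h_i(z)=z-b_i$.

We regard $c,b\in\mathbb R^N$ as inputs. With zero inputs, both come from QPs.

**Assumption 3.** (i) On every QP, the algebraic equations in (2) determine $(y_i,\mu_i)$ uniquely from $u^i$ and the local states. Thus, with all states stacked in $w$, and up to constant terms,

$$\dot w=Aw+Bu,\qquad m=Cw+Du,\tag{3}$$

where the matrices depend continuously on the problem data.

(ii) For each of (F) and (C), there are norms on the spaces $\mathbb C^{k_e}$ for which the matrix $[\|D_{ee'}\|]$ has spectral radius less than one.

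Part (ii) says that instantaneous echoes of a message die out. It is automatic when direct feedthrough between messages has no cycle, and it is verified for the scattering transformation in Section V. From now on, linear algorithms are understood to satisfy Assumption 3.

An algorithm *converges* if the states, messages and estimates of every solution have limits, and all $x_i,\hat x_i$ tend to one optimal point. Its *jitter margin* at $T\ge0$ is the supremum of the $\delta>0$ such that it converges on every QP for all smooth delays $T_e(t)\ge0$ with

$$|T_e(t)-T_e|\le\delta,\qquad|\dot T_e(t)|\le\delta.$$

The margin is zero if there is no such $\delta$.

For constant delays, the characteristic matrix of (3), acting on $q=\mathrm{col}(w,m)$, is

$$\Delta(s)=\begin{bmatrix}sI-A&-B\mathrm e^{-sT}\\-C&I-D\mathrm e^{-sT}\end{bmatrix}.$$

We call the algorithm *admissible* at $T\in(0,\infty)^{\mathcal E}$ if the following hold on every QP.

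- **(A1)** An equilibrium exists, and at every equilibrium all $x_i,\hat x_i$ equal one optimal point.
- **(A2)** $\Delta(s)^{-1}$ has no pole with $\mathrm{Re}\,s\ge0$, except possibly a simple pole at $0$.

It is *delay independent* if it is admissible at every $T\in(0,\infty)^{\mathcal E}$. The next lemma shows that this asks no more than convergence for all constant delays.

**Lemma 1.** *If a linear algorithm converges on every QP for the constant delays $T\in(0,\infty)^{\mathcal E}$, then it is admissible at $T$.*

*Proof.* Solutions exist by the method of steps, their limits are equilibria, and equilibria are solutions. This gives (A1). If $\Delta(s)q=0$, then $\mathrm e^{st}q$ solves the homogeneous equations. If $\Delta^{-1}$ has a multiple pole at $0$, its two leading Laurent coefficients give $q_0\ne0$ and $q_1$ with $\Delta(0)q_0=0$ and $\Delta(0)q_1+\Delta'(0)q_0=0$. Then $tq_0+q_1$ solves the homogeneous equations. Thus any failure of (A2) produces a nonconvergent solution. ∎

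### B. Primal and Dual Drift

In the rest of this section, the algorithm is admissible on an open set of delays that contains $T$. Define transfer matrices by $x=-Z(s)c$ in (F) and $\mu=-Y(s)b$ in (C). Since (C) is (F) with $c=\mu$ and $\kappa_i\mu_i=x_i-b_i$, we have

$$\tilde ZY=Y\tilde Z=I,\qquad\tilde Z:=Z+\mathrm{diag}(\kappa_i).\tag{4}$$

By (A2), $Z$ and $Y$ have at most simple poles at $0$. Their residues give the speed at which the estimates drift on an unbounded problem, and at which the multipliers drift on an infeasible one.

**Lemma 2.** *As $s\to0$, we have $sZ(s)\to\alpha\mathbf 1\mathbf 1^T$ and $sY(s)\to\Gamma$, where $\alpha\neq0$ and $\alpha\Gamma$ is symmetric positive semidefinite with kernel $\mathrm{span}\,\mathbf 1$.*

*Proof.* **Step 1:** Consider the unconstrained QP with $f_i=z^2/2+c_iz$, and let $K(s)$ be its transfer matrix from $c$ to $y$. If $q^*$ is an equilibrium for the input $c$, the transfer matrix from $c$ to $q$ maps $c$ to

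$$\Delta(s)^{-1}\Delta(0)q^*=q^*-\Delta(s)^{-1}\big(\Delta(s)-\Delta(0)\big)q^*.$$

By (A2) this is holomorphic at $0$, and its value there is an equilibrium. By (A1), that equilibrium has $x=\hat x=-\Pi c$. Since $y=\hat x+c$ and $x=-Zy$,

$$K=I-\Pi+O(s),\qquad ZK=\Pi+O(s).\tag{5}$$

Let $Z_{-1}$ be the residue of $Z$. Each of its columns is the $x$-part of an equilibrium of (F) with $c=0$, and is therefore a multiple of $\mathbf 1$. By (5), $Z_{-1}(I-\Pi)=0$. Hence $Z_{-1}=\alpha\mathbf 1\mathbf 1^T$. If $\alpha=0$, then (5) gives $Z(0)(I-\Pi)=\Pi$, which fails on $\mathbf 1$.

The coefficient of $s^{-2}$ in $Y\tilde Z=I$ gives $\Gamma\mathbf 1=0$. For $v\perp\mathbf 1$, (5) and $\kappa_i(0)=0$ give $\tilde ZKv=sv'+O(s^2)$ for some $v'$. Therefore $v=\lim_{s\to0}Y\tilde ZKv=\Gamma v'$, and $\Gamma$ has rank $N-1$.

**Step 2:** Let $U=[v_1\ v_2]\in\mathbb R^{N\times2}$ and $V_l=\mathrm{diag}(v_l)$. Consider the QP in $\mathbb R^3$ with $f_i=0$ and

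$$h_i(z)=z^{(3)}-\epsilon\,(U_{i1}z^{(1)}+U_{i2}z^{(2)}).$$

Its dynamics consist of two copies of (F) with inputs $-\epsilon V_l\mu$, and of (C) with input $\epsilon\sum_lV_lx^{(l)}$. By (A2), the function $\det(I+\epsilon^2Y\sum_lV_lZV_l)$ has no zero in $\mathbb C_+$. Put $s=\epsilon p$ and let $\epsilon\downarrow0$. This function converges, locally uniformly in $p\in\mathbb C_+$, to

$$\det(I+p^{-2}\alpha\Gamma UU^T)=\det(I_2+p^{-2}\alpha U^T\Gamma U).$$

By Hurwitz's theorem, the limit has no zero in $\mathbb C_+$. Thus, for every $U$, the eigenvalues of $\alpha U^T\Gamma U$ lie in $[0,\infty)$. Taking $v_2=0$ shows that $\alpha v^T\Gamma v\ge0$ for all $v$.

Suppose that $\Gamma$ is not symmetric. Then, for some $U$, the matrix $\alpha U^T\Gamma U$ has a symmetric part $\Sigma\succeq0$ and a skew part with off-diagonal entry $k\ne0$. Replace $U$ by $U(\Sigma+\tau I)^{-1/2}$ with $\tau>0$. The trace now lies in $[0,2]$, while the determinant is $(\det\Sigma+k^2)/\det(\Sigma+\tau I)$, which exceeds $1$ for small $\tau$. The eigenvalues are then nonreal, a contradiction. ∎

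Next, we examine how $R:=\mathrm{diag}(\alpha\mathbf 1\mathbf 1^T,\Gamma)$ depends on the delays. Run (F) and (C) side by side, and add a disturbance at the receivers:

$$u=\tilde u+d,\qquad\tilde u_e(t):=m_e(t-T_e).$$

With $x$ taken from (F) and $\mu$ from (C), define $\Psi$ by

$$s\begin{bmatrix}\mathrm{col}(x,\mu)\\\tilde u\end{bmatrix}
=\begin{bmatrix}\Psi_{11}&\Psi_{12}\\\Psi_{21}&\Psi_{22}\end{bmatrix}
\begin{bmatrix}\mathrm{col}(c,b)\\d\end{bmatrix},\qquad
\Psi(0)=\begin{bmatrix}-R&P\\Q&M\end{bmatrix}.\tag{6}$$

By (A2), $\Psi$ is holomorphic near the closed right half-plane. For $v\in\mathbb R^N\setminus\mathrm{span}\,\mathbf 1$ and a link $e$, put

$$\beta:=v^T\Gamma v,\qquad\omega_0:=\sqrt{\alpha\beta}>0,\qquad\chi:=\partial_e\ln(\alpha/\beta).\tag{7}$$

**Lemma 3.** *The matrix $R$ is real analytic in $T$, and $\partial_eR=PI_eQ$. If $k_e\le N-2$ and $\partial_eR\ne0$, then $\chi\ne0$ for some $v$.*

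*Proof.* Changing $T$ to $T+\tau$ amounts to the feedback $d=(\mathrm e^{-s\tau}-I)\tilde u=-(\tau+O(s))\,s\tilde u$. For small $\tau$, (6) then gives

$$R(T+\tau)=R(T)+P(I+\tau M)^{-1}\tau Q.$$

This proves the first claim. Since (F) and (C) are decoupled, it also gives $\mathrm{rank}\,\partial_e\Gamma\le k_e$.

If $\chi=0$ for all $v$, then the symmetry of $\Gamma$ gives $\partial_e\Gamma=(\partial_e\alpha/\alpha)\Gamma$. As $\Gamma$ has rank $N-1>k_e$, this forces $\partial_e\alpha=0$, and then $\partial_e\Gamma=0$. ∎

### C. Resonance Analysis

Consider the problem of intersecting $N$ nearly parallel lines in the plane:

$$f_i=0,\qquad h_i(z)=z^{(2)}-\epsilon v_iz^{(1)}.\tag{8}$$

Its unique solution is $z=0$. With $V=\mathrm{diag}(v)$, its dynamics are those of (F) and (C) under the feedback

$$\mathrm{col}(c,b)=\epsilon\Lambda\,\mathrm{col}(x^{(1)},\mu),\qquad\Lambda:=\begin{bmatrix}0&-V\\V&0\end{bmatrix}.\tag{9}$$

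Lemma 2 suggests that the common value $\bar x$ of the $x_i^{(1)}$ obeys $\dot{\bar x}\approx\epsilon\alpha\,v^T\mu$ and $v^T\dot\mu\approx-\epsilon\beta\bar x$. This is an oscillator of frequency $\epsilon\omega_0$, which should be pumped when $\alpha/\beta$ is modulated at twice that frequency. The following theorem proves it.

**Theorem 1.** *Let a linear algorithm be admissible near $T$, and let $e$ and $v$ be such that $\chi\ne0$. There is $c_0>0$ such that the following holds whenever $0<\delta\le c_0$ and $0<\epsilon\le c_0\delta$. On problem (8), with*

$$T_e(t)=T_e+\delta\cos(2\epsilon\omega_0t)\tag{10}$$

*and all other delays constant, the algorithm has a continuous solution satisfying*

$$\limsup_{t\to\infty}\frac1t\ln\|x_i(t)\|\ge\frac{\epsilon\delta\omega_0|\chi|}{8}\quad\text{for every }i\in\mathcal N.$$

*Proof.* Put $\omega=\epsilon\omega_0$, $\zeta_0=\omega_0|\chi|/4$ and $\lambda=\epsilon\delta\zeta$, where $\zeta$ ranges over the complex disc $|\zeta-\zeta_0|\le\zeta_0/2$. All limits below are taken as $\delta\to0$ and $\epsilon/\delta\to0$. They are uniform in $\zeta$, on this disc and on a slightly larger one.

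**Step 1 (slow mode):** Let

$$\Omega:=-R\Lambda=\begin{bmatrix}0&\alpha\mathbf 1v^T\\-\Gamma V&0\end{bmatrix}.$$

Its characteristic polynomial is $p^{2N-2}(p^2+\omega_0^2)$. The simple eigenvalue $\mathrm i\omega_0$ has right and left eigenvectors

$$r=\mathrm{col}\Big(\mathbf 1,\ \frac{\mathrm i\Gamma v}{\omega_0}\Big),\qquad
\ell=\mathrm{col}\Big(\frac{V\Gamma v}{2\beta},\ -\frac{\mathrm i\alpha v}{2\omega_0}\Big),\qquad\ell^Tr=1.$$

Since $\Lambda\bar r=\mathrm{col}(\mathrm iV\Gamma v/\omega_0,\,v)$, Lemma 3 gives

$$\vartheta:=\ell^TPI_eQ\Lambda\bar r=\frac{\mathrm i}{2\omega_0}(\beta\,\partial_e\alpha-\alpha\,\partial_e\beta)=\frac{\mathrm i\omega_0\chi}{2}.\tag{11}$$

**Step 2 (loop equation):** We seek signals of the form $\mathrm e^{\lambda t}g(\omega t)$, where $g(\phi)=\sum_{k\text{ odd}}g_k\mathrm e^{\mathrm ik\phi}$ is square integrable over a period. All operators are regarded as acting on $g$. A transfer matrix multiplies $g_k$ by its value at $s_k:=\lambda+\mathrm ik\omega\in\mathbb C_+$.

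For $0\le\theta\le1$, let $\mathcal J_\theta$ be the identity on links other than $e$, and on link $e$ let

$$(\mathcal J_\theta g)(\phi)=\mathrm e^{-\lambda\theta\delta\cos2\phi}\,g(\phi-\omega\theta\delta\cos2\phi).$$

Then (10) reads $u=\mathcal J\tilde u$ with $\mathcal J:=\mathcal J_1$. A change of variables gives $\|\mathcal J_\theta\|\le1+o(1)$. By density of continuous functions, $\mathcal J_\theta\to I$ strongly, uniformly in $\theta$. The fundamental theorem of calculus gives

$$\mathcal F:=\delta^{-1}(\mathcal J-I)s^{-1}=-\cos(2\phi)\,I_e\int_0^1\mathcal J_\theta\,d\theta.$$

Hence $\mathcal F$ is uniformly bounded and tends strongly to $\mathcal F_0:=-\cos(2\phi)I_e$.

Let $D$ be the feedthrough in (3) for problem (8), and put $\mathcal D=\mathrm e^{-sT}D$. As $\epsilon\to0$, $D$ tends to the direct sum $D_0$ of the feedthroughs of (F) and (C). Treat each link of (F) and each link of (C) as a block. By Assumption 3(ii), $D_0$ is a strict contraction for a weighted maximum of the block norms. This holds pointwise, and also when each block is measured in $L^2$ or in the supremum norm. Hence $\mathcal D$ and $\mathcal J\mathcal D$ are eventually uniform contractions. Both tend strongly to $D_0$, so by Neumann series

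$$\mathcal W:=(I-\mathcal D)(I-\mathcal J\mathcal D)^{-1}$$

is uniformly bounded and tends strongly to $I$.

Let $H$ be the transfer matrix from $d$ to $\tilde u$ on problem (8), and put $H^D=\mathcal D(I-\mathcal D)^{-1}$. We must solve $d=(\mathcal J-I)Hd$. Since $I-(\mathcal J-I)H^D=\mathcal W^{-1}$, this equation is equivalent to

$$\mathcal K(\zeta)d=\zeta d,\qquad\mathcal K(\zeta):=\mathcal W\mathcal F\mathcal H,\qquad\mathcal H:=\delta\zeta\,s\,(H-H^D).\tag{12}$$

**Step 3 (limit of $\mathcal H$):** We have

$$I+H=\big(I-\mathcal D-\mathrm e^{-sT}C(sI-A)^{-1}B\big)^{-1},\qquad I+H^D=(I-\mathcal D)^{-1}.$$

Thus there is a constant $s_*$ such that $s(H-H^D)$ exists and is uniformly bounded for $s\in\mathbb C_+$ with $|s|\ge s_*$. For $s\in\mathbb C_+$ with $|s|\le s_*$, both $sH^D$ and $\Psi$ are bounded. With $p=s/\epsilon$, equations (6) and (9) give

$$\begin{aligned}
\epsilon\,\mathrm{col}(x^{(1)},\mu)&=(pI-\Psi_{11}\Lambda)^{-1}\Psi_{12}\,d,\\
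sH&=\Psi_{22}+\Psi_{21}\Lambda(pI-\Psi_{11}\Lambda)^{-1}\Psi_{12}.
\end{aligned}\tag{13}$$

Let $s=s_k$ with $|k|\ge3$, so that $|p|\ge2\omega_0$. If $|p|$ exceeds a large constant, the inverse in (13) is bounded because $\Psi$ is. Otherwise $\Psi_{11}\Lambda=\Omega+O(\epsilon)$, and the inverse is bounded because $p$ stays away from the spectrum of $\Omega$. Hence $\mathcal H(s_k)=O(\delta)$, uniformly in $|k|\ge3$.

For $k=1$ we have $p=\mathrm i\omega_0+\delta\zeta$, so $\delta\zeta(pI-\Omega)^{-1}\to r\ell^T$. This resolvent is $O(1/\delta)$, while $\Psi_{11}\Lambda-\Omega=O(\epsilon)=o(\delta)$. Therefore

$$\delta\zeta\,(pI-\Psi_{11}\Lambda)^{-1}\to r\ell^T.\tag{14}$$

For $k=-1$, the limit is $\bar r\bar\ell^T$. By Parseval's identity, $\mathcal H$ converges in norm to the finite-rank operator

$$\mathcal H_0g=Q\Lambda r\,(\ell^TPg_1)\,\mathrm e^{\mathrm i\phi}+Q\Lambda\bar r\,(\bar\ell^TPg_{-1})\,\mathrm e^{-\mathrm i\phi}.$$

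**Step 4 (solving the loop equation):** Since $\mathcal H_0$ has finite rank, Steps 2 and 3 imply that $\mathcal K(\zeta)\to\mathcal K_0:=\mathcal F_0\mathcal H_0$ in norm. The operator $\mathcal K_0$ depends on $g$ only through the pair $(\ell^TPg_1,\bar\ell^TPg_{-1})$. By (11), it acts on this pair as the matrix

$$-\frac12\begin{bmatrix}0&\vartheta\\\bar\vartheta&0\end{bmatrix}.$$

Its nonzero eigenvalues are therefore $\pm\zeta_0$, and both are algebraically simple. An eigenvector $g^0$ for $\zeta_0$ satisfies $\ell^TPg^0_1\ne0$.

For fixed $\delta$ and $\epsilon$, the operator $\mathcal K(\zeta)$ is norm continuous in $\zeta$. Indeed, $\zeta$ enters $\mathcal J_\theta$ only through the exponential factor, and the other factors are Fourier multipliers that are holomorphic in $\zeta$ and bounded uniformly in $k$. Thus $\mathcal K(\zeta)$ has an eigenvalue $\varphi(\zeta)=\zeta_0+o(1)$, continuous in $\zeta$, with an eigenvector $d=g^0+o(1)$. By Brouwer's theorem, $\varphi(\zeta)=\zeta$ at some point of the disc. This solves (12).

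**Step 5 (the growing solution):** Define $w$ and $m$, harmonic by harmonic, as the response to $d$. For large $|k|$, we have $m_k=O(\|d_k\|)$ and $w_k=O(\|d_k\|/|s_k|)$. So $w$ is continuous, and (3) holds with $u=\mathcal J\tilde u$. The Neumann series for $m=Cw+D\mathcal J\mathrm e^{-sT}m$ converges uniformly in $\phi$, so $m$ is continuous too.

By (13) and (14), $\epsilon\delta\zeta$ times the first harmonic of $x^{(1)}$ tends to $(\ell^TPg_1^0)\mathbf 1$. Hence each $x_i$ equals $\mathrm e^{\lambda t}$ times a nonzero periodic function, and $\mathrm{Re}\,\lambda\ge\epsilon\delta\zeta_0/2$. For each $i$, the numbers $a\in\mathbb C$ with $\mathrm{Re}(ax_i(t))=o(\mathrm e^{t\,\mathrm{Re}\,\lambda})$ as $t\to\infty$ form a proper real subspace. Multiply the solution by a number outside these $N$ subspaces and take the real part. ∎

**Remark 1.** The proof gives the Floquet exponent $\lambda=\epsilon\delta(\omega_0|\chi|/4+o(1))$. The destabilized problem depends on $\delta$: lines meeting at angles of order $\epsilon$ are destabilized by jitter of order $\epsilon$. Zero costs are not essential. For fixed $\delta$ and $\epsilon$, the operator $\mathcal K(\zeta)$ is norm continuous in the problem data, so the divergence persists when a sufficiently small positive multiple of $\|z\|^2$ is added to each $f_i$.

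## IV. Delay-Independent Algorithms with Time-Varying Communication Delays

By Lemma 3 and Theorem 1, a link with $k_e\le N-2$ escapes resonance only if its delay has no influence on $R$. We now show that a delay-independent algorithm must slow down when the delays across a cut grow, so these delays do influence $R$.

**Lemma 4.** *Let a linear algorithm be delay independent, and let $S$ be a nonempty proper subset of $\mathcal N$. If the delays of the links entering $S$ tend to infinity while the others stay fixed, then $\alpha\mathbf 1_S^T\Gamma\mathbf 1_S\to0$.*

*Proof.* **Step 1:** The matrix $W:=\tilde Z_{SS}Y_{SS}$ is holomorphic on $\mathbb C_+$. We claim that it has no negative eigenvalue there. Suppose that $W(s)\xi=-\theta^{-2}\xi$ with $\theta>0$ and $\xi\neq0$, and extend $\xi$ by zero outside $S$. Consider the planar QP with $f_i=0$ and

$$h_i(z)=\frac{z^{(2)}-\theta_iz^{(1)}}{\sqrt{1+\theta_i^2}},$$

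where $\theta_i=\theta$ on $S$ and $\theta_i=0$ elsewhere.

Take signals proportional to $\mathrm e^{st}$, with $y^{(2)}=Y\xi$ and $y_i^{(1)}=-\theta_iy_i^{(2)}$. Then $y\ne0$, and $y_i=\mu_i\nabla h_i$ for suitable $\mu_i$. Since $\|\nabla h_i\|=1$, the last equation in (2) is equivalent to $h_i(\tilde x_i)=0$, where $\tilde x_i:=x_i-\kappa_iy_i$. Now $\tilde x^{(l)}=-\tilde Zy^{(l)}$. Thus $\tilde x^{(2)}=-\xi$, and on $S$ we have $\tilde x^{(1)}=\theta W\xi=-\xi/\theta$. So $h_i(\tilde x_i)=0$ for all $i$, and we have a growing solution. This contradicts (A2).

**Step 2:** Using the principal square root, $\psi(s):=\mathrm{tr}\,(I+W(s))^{1/2}$ is therefore holomorphic with positive real part on $\mathbb C_+$. As $\sigma\downarrow0$, the matrix $\sigma^2(I+W(\sigma))$ tends to $\alpha\mathbf 1\mathbf 1^T\Gamma_{SS}$, whose only nonzero eigenvalue is $\alpha\mathbf 1_S^T\Gamma\mathbf 1_S$. Harnack's inequality gives

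$$\sqrt{\alpha\mathbf 1_S^T\Gamma\mathbf 1_S}\le\sigma\,\mathrm{Re}\,\psi(\sigma)\quad\text{for all }\sigma>0.\tag{15}$$

**Step 3:** Cut the links entering $S$, that is, replace their factors $\mathrm e^{-sT_e}$ by zero. The resulting characteristic determinants of (F) and (C) are entire, and are nonzero for large real $s$. Fix $\sigma>0$ outside their discrete zero sets.

As the delays of the links entering $S$ tend to infinity, $\tilde Z(\sigma)$ and $Y(\sigma)$ converge to their values in the cut network. In that network the agents in $S$ receive nothing from outside, so the $(S,\mathcal N\setminus S)$ block of $\tilde Z$ vanishes. By (4), $W(\sigma)\to I$. The right-hand side of (15) thus tends to $\sqrt2\,|S|\sigma$, and $\sigma$ can be taken arbitrarily small. ∎

This leads to the main result.

**Theorem 2.** *Let a linear algorithm be delay independent. Suppose that every link entering some nonempty proper subset $S\subset\mathcal N$ carries at most $N-2$ vectors. Then the jitter margin is zero at every $T\ge0$.*

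*More precisely, one of these links, $e$, has the following property. For almost every $T\in(0,\infty)^{\mathcal E}$, there is a $v$ for which the exponential divergence of Theorem 1 occurs.*

*Proof.* Suppose that $\partial_eR\equiv0$ for all links $e$ entering $S$. Then $\alpha\mathbf 1_S^T\Gamma\mathbf 1_S$ does not depend on their delays. It is positive by Lemma 2, which contradicts Lemma 4. Hence $\partial_eR\not\equiv0$ for one such link.

By analyticity, $\partial_eR\ne0$ for almost every $T$. At each such $T$, Lemma 3 provides a $v$ with $\chi\ne0$, and Theorem 1 applies. These $T$ are dense in $[0,\infty)^{\mathcal E}$, and the amplitude and slope of (10) can be arbitrarily small. So the margin is zero everywhere. ∎

Take $S=\{i\}$ and $S=\mathcal N\setminus\{i\}$. It follows that in a delay-independent algorithm with a positive margin, every agent must both send and receive a message of at least $N-1$ vectors.

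Next, we show that $N-1$ vectors are enough. We use the reduced product space splitting of Campoy [18] and circulate its whole state as one message. Let $F_i$ be $f_i$ plus the indicator function of the feasible set of agent $i$. Fix a spanning tree, and a closed walk from agent 1 that uses each link of the tree once. Agent 1 stores $w=\mathrm{col}(w^2,\dots,w^N)$ with $w^j\in\mathbb R^n$, and the algorithm runs as follows.

1. Agent 1 computes $x_1=\mathrm{prox}_{F_1/(N-1)}\big(\frac1{N-1}\sum_jw^j\big)$ and sends the $N-1$ vectors $2x_1-w^j$ along the walk.
2. At the first visit of the walk to agent $j\ne1$, that agent takes the entry $\hat w^j$ with its own index, computes $x_j=\mathrm{prox}_{F_j}(\hat w^j)$, and replaces the entry by $2x_j-\hat w^j$. At other intermediate visits, the message is relayed unchanged.
3. With $u$ the signal received at the end of the walk, agent 1 runs $\dot w=u-w$.

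On QPs this has the form (2), with $\kappa_i\equiv0$, $\hat x_i=x_i$, $x_1=(\sum_jw^j-y_1)/(N-1)$ and $x_j=\hat w^j-y_j$. Its feedthrough has no cycle, so Assumption 3 holds.

**Lemma 5.** *Under Assumptions 1 and 2, this algorithm converges for all bounded Borel measurable delays.*

*Proof.* Steps 1 and 2 are reflected proximal maps. Step 1 corresponds to the function that equals $F_1(z)$ at $\mathbf 1\otimes z$ and $+\infty$ elsewhere. Their composition $\mathcal R$ is thus nonexpansive, and $\mathcal R(w)^j=w^j+2(x_j-x_1)$.

At a fixed point, all $x_i$ equal some $z$, with $z-w^j\in\partial F_j(z)$ and $\sum_j(w^j-z)\in\partial F_1(z)$. So $z$ is optimal. Conversely, the KKT conditions give $y_i\in\partial F_i(z^*)$ with $\sum_iy_i=0$, and then $w^j=z^*-y_j$ is a fixed point.

Let $\tau(t)\le\bar\tau$ be the delay accumulated along the walk. For $t\ge\bar\tau$,

$$\dot w(t)=-w(t)+\mathcal R\big(w(t-\tau(t))\big).\tag{16}$$

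We use a window maximum, as is usual for partially asynchronous iterations [19]. For a fixed point $w^*$, put $a(t)=\|w(t)-w^*\|$ and $\bar a(t)=\max_{[t-\bar\tau,t]}a$. Fix $\bar\tau\le t_0<t_1$, and let $a_*$ be the maximum of $a$ on $[t_0-\bar\tau,t_1]$. By (16),

$$a(t)\le a_*-(a_*-a(t_0))\,\mathrm e^{-(t-t_0)}\quad\text{on }[t_0,t_1].$$

This forces $a_*=\bar a(t_0)$. Hence $\bar a$ is nonincreasing, and

$$0\le\bar a(t)-a(t)\le\mathrm e^{\bar\tau}\big(\bar a(t)-\bar a(t+\bar\tau)\big).$$

Therefore $a$ converges and $\bar a-a$ is integrable.

By (16), $\|w-w^*+\dot w\|\le\bar a$, that is, $\|\dot w\|^2+\frac{d}{dt}a^2\le\bar a^2-a^2$. So $\dot w$ is square integrable. It follows that $w(t)-w(t-\tau(t))\to0$, and that $\mathcal R(w)-w\to0$ along a sequence of times tending to infinity. Some cluster point of $w$ is then a fixed point. Taking it as $w^*$ gives $a\to0$. The messages and estimates converge by continuity of the proximal maps. ∎

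Combining the two directions gives a complete characterization.

**Theorem 3.** *Under Assumption 2, assign to each edge a budget that bounds $k_e$ on both of its links. The following are equivalent.*

1. *Some linear algorithm within the budgets is delay independent and has a positive jitter margin at some $T$.*
2. *Some linear algorithm within the budgets converges on every problem satisfying Assumption 1, under all bounded Borel measurable delays.*
3. *The edges with budget at least $N-1$ connect all agents.*

*Proof.* Lemma 5 shows that 3 implies 2, and Lemma 1 shows that 2 implies 1. If 3 fails, apply Theorem 2 with $S$ a connected component of the graph formed by these edges. Then 1 fails. ∎

**Remark 2.** Delay independence cannot be dropped from Theorem 2. On a star with hub 1, let the hub send the two vectors $(x_1,w^j)$ to agent $j$. Agent $j$ returns $\mathrm{prox}_{F_j}(2x_1-w^j)-x_1$, and the hub sets $\dot w^j$ equal to what it receives. This algorithm converges on every QP whenever the round-trip delays stay below some $\bar\tau<1$.

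To see this, write $\varrho:=(w-\mathcal R(w))/2=\Sigma(w-w^*)$. Nonexpansiveness of $\mathcal R$ gives $a^T\Sigma a\ge\|\Sigma a\|^2$ for all $a$. After the initial transient, $\dot w=-\varrho+d$, where $\|d\|^2\le\bar\tau J$ and $J:=\int_{t-\bar\tau}^t\|\dot\varrho\|^2$. Hence $\frac{d}{dt}\|\varrho\|^2\le\|d\|^2-\|\dot\varrho\|^2$, and

$$U:=\|\varrho\|^2+\int_{t-\bar\tau}^t(t'-t+\bar\tau)\|\dot\varrho(t')\|^2dt'$$

satisfies $\dot U\le-(1-\bar\tau)(\|\dot\varrho\|^2+J)$. A monotone matrix is injective on its range, and $\Sigma\varrho=\Sigma d-\dot\varrho$. So $U$ is bounded by a multiple of $\|\dot\varrho\|^2+J$. Thus $\varrho$ and $\dot w$ decay exponentially.

On a star with $N\ge4$, any two of the following are therefore achievable, but not all three: delay independence, a positive jitter margin, and messages of at most two vectors.

## V. Application to the Scattering-Based Algorithm

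On QPs, the algorithm of [4] reads

$$\begin{aligned}
&\dot\rho_k^i=-\pi_k^i\rho_k^i+\gamma_k^i\nu_i,\qquad x_i=\textstyle\sum_k\rho_k^i,\qquad\nu_i=-y_i+\sum_jp_{ij}^x,\\
&\dot\xi_i=\textstyle\sum_jp_{ij}^\xi,\qquad\dot\mu_i=h_i(x_i),\qquad p_{ij}=E_{ij}\big(r_{ij}-\mathrm{col}(x_i,\xi_i)\big),\\
&m_{(i,j)}=\frac{\eta r_{ij}-p_{ij}}{\sqrt{2\eta}},\qquad u_{(j,i)}=\frac{\eta r_{ij}+p_{ij}}{\sqrt{2\eta}},\qquad E_{ij}=a_{ij}\begin{bmatrix}1&-1\\1&0\end{bmatrix}\otimes I_n.
\end{aligned}\tag{17}$$

Here $\hat x_i=x_i$, the index $j$ runs over the neighbors of $i$, and the superscripts $x,\xi$ denote the two halves of a vector. The gains $\eta$, $\gamma_k^i$ and $a_{ij}=a_{ji}$ are positive. Each compensator has at least two states, with $0=\pi_1^i<\pi_2^i<\cdots$.

This is a linear algorithm with $k_e=2$. The only feedthrough into $m_{(i,j)}$ comes from $u_{(j,i)}$, through $(\eta I-E_{ij})(\eta I+E_{ij})^{-1}$. The eigenvalues of $E_{ij}$ are $a_{ij}\mathrm e^{\pm\mathrm i\pi/3}$, so this matrix is a strict contraction in a suitable norm. Using that norm on both links of the edge verifies Assumption 3.

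**Theorem 4.** *Under Assumption 2, algorithm (17) is delay independent, and*

$$\frac1\alpha=\sum_{i\in\mathcal N}\frac1{\gamma_1^i}+\frac\eta2\sum_{e\in\mathcal E}T_e.\tag{18}$$

*If $N\ge4$, then for all gains, all positive nominal delays and every link, the divergence of Theorem 1 occurs for some $v$.*

*Proof.* **Step 1:** We check admissibility by the passivity argument of [3], [4]. At an equilibrium, $u=m$ gives $r_{ij}=r_{ji}$ and $p_{ij}=-p_{ji}$. So $r_{ij}$ is the mean of $\mathrm{col}(x_i,\xi_i)$ and $\mathrm{col}(x_j,\xi_j)$. With $L$ the weighted Laplacian, the equilibrium conditions become

$$(L\otimes I_n)x=0,\qquad h_i(x_i)=0,\qquad y=\tfrac12(L\otimes I_n)\xi.$$

These are the KKT conditions, so (A1) holds.

Define an inner product on states and message histories by

$$\langle q,q\rangle=\sum_i\Big(\sum_k\frac{\|\rho_k^i\|^2}{\gamma_k^i}+\|\xi_i\|^2+\mu_i^2\Big)+\sum_e\int_{t-T_e}^t\|m_e\|^2.$$

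Along (17),

$$\frac12\frac d{dt}\langle q,q\rangle=-\sum_{i,k}\frac{\pi_k^i}{\gamma_k^i}\|\rho_k^i\|^2-\sum_{(i,j)\in\mathcal E}a_{ij}\|r_{ij}^x-x_i\|^2-\sum_i\big(x_i^T\nabla f_i(x_i)-\mu_ih_i(0)\big).\tag{19}$$

For the homogeneous equations the right-hand side is nonpositive, which excludes exponential and linear growth.

On a sinusoidal solution of nonzero frequency, the dissipation vanishes. Then $\rho_2^i=0$, so $\nu_i=0$, and successively $x_i$, $\mu_i$, $r_{ij}^x$ and $\xi_i$ vanish. Thus $\sqrt{2\eta}\,m_{(i,j)}=\mathrm{col}(a_{ij}r_{ij}^\xi,\eta r_{ij}^\xi)$, while $\sqrt{2\eta}\,u_{(i,j)}=\mathrm{col}(-a_{ij}r_{ji}^\xi,\eta r_{ji}^\xi)$. The second signal is a delayed copy of the first, so both are zero. As in Lemma 1, this proves (A2).

**Step 2:** Consider (F) or (C) with a constant input. The Laurent expansion of the transfer matrix at $0$ gives a solution $tq_0+q_1$, where $q_0$ is an equilibrium for zero input. It has $x=-\alpha\mathbf 1\mathbf 1^Tc$ in (F), and $\mu=-\Gamma b$ in (C). Let $q^*$ be any equilibrium for zero input. The dissipation terms in (19) vanish at $q^*$, so polarizing (19) gives

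$$\langle q^*,q_0\rangle=-c^Tx^*\ \text{ in (F)},\qquad\langle q^*,q_0\rangle=-b^T\mu^*\ \text{ in (C)}.\tag{20}$$

The zero-input equilibria of (F) have $x_i=\rho_1^i=\bar x$, $\xi_i=\bar\xi$ and $m_e=\sqrt{\eta/2}\,\mathrm{col}(\bar x,\bar\xi)$. Choosing $(\bar x,\bar\xi)=(1,0)$ for $q^*$ yields (18). Hence $\partial_e\alpha\ne0$ on every link. For $N\ge4$ we have $k_e\le N-2$, and Lemma 3 applies. ∎

The resonance is present even for two agents, where it can be computed by hand. Let $a=a_{12}$, $\bar T=T_{(1,2)}+T_{(2,1)}$ and $v=\mathrm{col}(1,0)$. The equilibrium of (C) with $\xi=\mathrm{col}(1,-1)$ has $\mu=a\xi$ and squared norm $2+2a^2+a^2\bar T/(2\eta)$. It is orthogonal to the equilibrium with $\xi=\mathbf 1$, which has $\mu=0$. By (20),

$$\frac1\beta=2+\frac2{a^2}+\frac{\bar T}{2\eta},\qquad\chi=\frac{\beta}{2\eta}-\frac{\eta\alpha}2.$$

Thus $\chi\neq0$ unless $2\eta^2(1+a^{-2})=1/\gamma_1^1+1/\gamma_1^2$. For the gains used in [4], namely $a=4$ and $\eta=\gamma_1^i=1$, and for delays of $0.25$ in each direction, we get $\alpha=4/9$, $\beta=8/19$ and $\chi=-2/171$.

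## VI. Conclusion

For linear primal-dual dynamics, robustness to all constant delays excludes any problem-independent tolerance to jitter unless a message of at least $N-1$ vectors crosses every cut. At exactly that size, all bounded time-varying delays can be tolerated. In particular, no choice of gains, compensators or wave filters gives the scattering approach a positive jitter margin while keeping it exact, delay independent and below this message size. Such a design must leave the class (2), for example by using time stamps, buffering or adaptive gains, or it must restrict the conditioning of the problem.

## References

[1] J. Wang and N. Elia, "A control perspective for centralized and distributed convex optimization," in *Proc. IEEE CDC-ECC*, 2011.

[2] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, 1989.

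[3] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] M. Li, S. Yamashita, T. Hatanaka, and G. Chesi, "Smooth dynamics for distributed constrained optimization with heterogeneous delays," *IEEE Control Syst. Lett.*, vol. 4, 2020.

[5] S. Yamashita, T. Hatanaka, J. Yamauchi, and M. Fujita, "Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions," *Automatica*, vol. 112, 2020.

[6] R. Lozano, N. Chopra, and M. W. Spong, "Passivation of force reflecting bilateral teleoperators with time varying delay," in *Proc. Mechatronics Forum*, 2002.

[7] S. Yang, Q. Liu, and J. Wang, "Distributed optimization based on a multiagent system in the presence of communication delays," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 47, 2017.

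[8] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Asynchronous distributed optimization with delay-free parameters," arXiv:2312.06508.

[9] M. T. Hale, A. Nedić, and M. Egerstedt, "Asynchronous multi-agent primal-dual optimization," arXiv:1606.01993.

[10] K. R. Hendrickson and M. T. Hale, "Totally asynchronous primal-dual convex optimization in blocks," arXiv:2107.10338.

[11] J. Louisell, "Delay differential systems with time-varying delay: New directions for stability theory," *Kybernetika*, vol. 37, 2001.

[12] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913.

[13] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," arXiv:1802.07534.

[14] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," arXiv:2108.02897.

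[15] V. A. Yakubovich and V. M. Starzhinskii, *Linear Differential Equations with Periodic Coefficients*. Wiley, 1975.

[16] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, vol. 40, 2004.

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[18] R. Campoy, "A product space reformulation with reduced dimension for splitting algorithms," *Comput. Optim. Appl.*, vol. 83, 2022.

[19] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, "Partially asynchronous, parallel algorithms for network flow and other problems," *SIAM J. Control Optim.*, vol. 28, 1990.
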